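# A Short Proof of the Achievability Bound for Energy-Limited Noisy Group Testing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Inan, Kairouz and Ozgur modeled random access by low-energy devices as noisy group testing with a limit on the number of tests per item. We give a short proof of their main achievability theorem. It concerns $d$ defectives among $n$ items, $t$ tests flipped independently with probability $0<q<1/2$, and independent, uniformly random codewords of weight $\rho t$ with $\rho<1/(2ed)$. We reveal the tests of an item one at a time, each together with its noise bit, so that each type of decoding error becomes a single Hoeffding bound. The design, decoder and constants are unchanged, and one of the three original conditions on $t$ turns out to be unnecessary. The same estimate gives a sufficient number of tests without free parameters for all $\rho<1/(d+1)$.**

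## I. INTRODUCTION

Suppose that a large population of battery-powered devices shares a channel, and only a few are active at any moment. If the devices use on-off signaling and the receiver detects energy, the receiver sees a noisy Boolean OR of the active codewords. Identifying the active devices is then a noisy group testing problem, and the energy a device spends is proportional to the weight of its codeword.

Inan, Kairouz and Ozgur [1] asked how long the codewords must be when at most a fraction $\rho$ of their entries may be ones. Their central result, [1, Theorem 3], gives a sufficient length for random constant-weight codewords under threshold decoding. Most of its proof concerns false positives. It conditions on the overlap between an inactive codeword and the active ones, and splits the resulting sum at a cutoff. Small overlaps are handled by concentration of the noise, and large overlaps by estimates of binomial coefficients.

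We show that the overlap need not be analyzed. Draw the $w=\rho t$ tests of an inactive device one after another. Whatever has happened so far, the next test contains an active device with probability at most $dw/(t-w)$, and its noise bit has not yet been examined. This bounds the conditional probability of a positive outcome at every step, which is all that Hoeffding's argument needs. The complete proof is Appendix C, and it uses nothing from [1] or from the other appendices.

Section II fixes the model and Section III states the results. Section IV chooses the decoding threshold explicitly, and Section V concludes.

### A. Related work

The threshold decoder is due to Chan, Che, Jaggi and Saligrama [2]; see also [3]. They treat matrices with i.i.d. entries, where the tests are independent and interference and noise can be merged into one probability per test. We borrow that merging. Their design does not have fixed column weights, so their analysis does not give the theorem of [1].

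Besides [1], the closest analyses of constant-weight designs are the following two.

- Gebhard, Johnson, Loick and Rolvien [4] study the same design and decoder asymptotically, for $d\sim n^\theta$ and $\rho=\Theta(1/d)$. They obtain relative-entropy exponents, which are sharper than the quadratic ones used here. Their route passes through concentration of the total numbers of positive and negative tests.
- Davies [5, Theorem 4 and Lemmas 8–9] uses random constant-weight codes in noisy beeping networks. He considers the ones of a codeword individually, as we do, but uses this to bound the overlap. He then conditions on a small overlap and treats the noise in a second stage.

Like [1], both first establish that the interference is typical and then analyze the score of an item. Our proof has no such preliminary event. Its only tool is the classical inequality of Hoeffding [6] in the conditional form associated with Azuma [7], which we also prove. Our contribution is to expose position and noise together, and to observe that the hypotheses of [1] already make this single estimate strong enough.

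## II. SYSTEM MODEL

Let $1\le d<n$, $0<\varepsilon<1$, $0\le q<1/2$ and $\rho>0$. A design is a binary $t\times n$ matrix $M$ whose columns $M_1,\dots,M_n$ have weight at most $\rho t$. The defective set $S$ is a uniformly random $d$-subset of $[n]$. The decoder knows $M$ and observes

$$\hat Y=Y\oplus v,\qquad Y=\bigvee_{i\in S}M_i,$$

where $v$ has i.i.d. Bernoulli$(q)$ entries and $M,S,v$ are independent. We write $P_e$ for the probability that its output differs from $S$. Logarithms are natural.

In the *random design*, $w=\rho t$ is a positive integer and the columns are independent and uniform among the vectors of weight $w$. Here $P_e$ includes the average over $M$, so any bound on it is also attained by some fixed matrix.

The *score* of item $j$ is the number of tests $i$ containing $j$ with $\hat Y_i=1$. The *decoder with threshold $\tau$* outputs the items whose score is at least $\tau w$.

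## III. MAIN RESULTS

Theorems 1–3 are numbered as in [1]. The first two are included to complete the picture, and we claim no novelty for their proofs. The first follows from the counting argument of [8] and [9, Theorem 5], and the second from the usual cover-decoder calculation (see, e.g., [10]). All proofs are in the appendices.

**Theorem 1:** If $\rho\le 1/d$, every design and decoder with $P_e\le\varepsilon$ satisfy

$$t\ge\frac{(1-\varepsilon)d\log(n/d)-1}{\rho d\log(e/(\rho d))}.$$

**Theorem 2:** If $q=0$ and $\rho<1/d$, the random design with threshold $\tau=1$ has $P_e\le\varepsilon$ whenever

$$t\ge\frac{\log(n/\varepsilon)}{\rho\log(1/(\rho d))}.$$

The version in [1] has $\log(1/(e\rho d))$ in the denominator. Whenever that quantity is positive, the condition of [1] implies the one above. We now turn to the main theorem.

**Theorem 3:** Let $0<q<1/2$ and $\rho<1/(2ed)$. Let $\delta$ and $\gamma$ satisfy

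$$0<\delta<\frac{(1-2q)(1-\gamma)}{q},\qquad 2e(d\rho)^\gamma<1,$$

and put $\Delta=1-q(1+\delta)-q-\gamma(1-2q)$. The random design with threshold $\tau=1-q(1+\delta)$ has $P_e\le\varepsilon$ whenever

$$t>\max\left(\frac{\log(2d/\varepsilon)}{2q^2\delta^2\rho},\ \frac{\log(4(n-d)/\varepsilon)}{2\Delta^2\rho}\right).\tag{1}$$

In [1, Theorem 3] the maximum contains these two terms and a third,

$$\frac{\log(4(n-d)/\varepsilon)}{\rho\,\log\big(1/(2e(d\rho)^\gamma)\big)},$$

which pays for the event of a large overlap. Theorem 3 therefore implies the original statement for every admissible $\delta$ and $\gamma$. The assumption $q<1/2$ is also made in the proof in [1].

We derive Theorem 3 from one estimate. Put

$$\beta=\frac{d\rho}{1-\rho},\qquad a=q+(1-2q)\beta.$$

For the random design with $\rho<1/(d+1)$ and any threshold $a<\tau<1-q$,

$$P_e\le d\,e^{-2w(1-q-\tau)^2}+(n-d)\,e^{-2w(\tau-a)^2}.\tag{2}$$

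A test of a defective item is positive with probability $1-q$, and a test of any other item with conditional probability at most $a$. The two terms of (2) measure the distance from the threshold to these two values.

## IV. DECODING

Given the supports of the columns, threshold decoding takes $O(nw)$ operations. Estimate (2) also tells us where to put the threshold, so no search over $\delta$ and $\gamma$ is needed.

**Theorem 4:** Let $0\le q<1/2$ and $\rho<1/(d+1)$. Put $A=\log(2d/\varepsilon)$ and $B=\log(2(n-d)/\varepsilon)$. The random design with threshold $\tau=1-q-\sqrt{A/(2w)}$ has $P_e\le\varepsilon$ whenever

$$t\ge\frac{(\sqrt A+\sqrt B)^2}{2\rho(1-2q)^2(1-\beta)^2}.\tag{3}$$

Condition (3) holds whenever the hypotheses of Theorem 3 hold for some $\delta$ and $\gamma$.

## V. CONCLUSION

The noisy achievability theorem of [1] follows from two applications of one tail bound, with no case distinction and no estimates of binomial coefficients. The argument also removes one of its conditions. We have not addressed the gap between the upper and lower bounds under noise, or the separate fast-decoding construction of [1, Theorem 4].

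## APPENDIX A
## THE PROOF OF THEOREM 1

Put $p=d\rho\le1$. Since $Y$ has weight at most $pt$, its number of possible values is at most

$$\sum_{y\in\{0,1\}^t}p^{|y|-pt}=p^{-pt}(1+p)^t\le(e/p)^{pt}.$$

Fix $M$, $v$ and any randomness of the decoder. The output is then a function of $Y$, so it is correct for at most $(e/p)^{pt}$ of the $\binom nd\ge(n/d)^d$ defective sets. Averaging gives $1-\varepsilon\le(e/p)^{pt}(d/n)^d$. Taking logarithms and using $x\log x\ge-1$ at $x=1-\varepsilon$, we get

$$pt\log(e/p)\ge(1-\varepsilon)\,pt\log(e/p)\ge(1-\varepsilon)d\log(n/d)-1.\qquad\blacksquare$$

## APPENDIX B
## THE PROOF OF THEOREM 2

No defective item is missed. Fix $S$ and its columns, and let $u\le dw$ be the weight of $Y$. A non-defective item is accepted with probability zero if $u<w$, and otherwise with probability

$$\prod_{k=0}^{w-1}\frac{u-k}{t-k}\le(u/t)^w\le(d\rho)^w.$$

Hence $P_e\le n(d\rho)^w\le\varepsilon$. $\blacksquare$

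## APPENDIX C
## THE PROOF OF THEOREM 3

We first recall Hoeffding's inequality in conditional form.

**Lemma 1** ([6], [7])**:** Let $p\in[0,1]$, and let $Z_1,\dots,Z_w\in\{0,1\}$ satisfy $\Pr(Z_k=1\mid Z_1,\dots,Z_{k-1})\le p$ for every $k$. Then for $s>0$,

$$\Pr\big(Z_1+\dots+Z_w\ge w(p+s)\big)\le e^{-2ws^2}.$$

*Proof:* The function $f(\lambda)=\log(1-p+pe^\lambda)$ has $f(0)=0$, $f'(0)=p$ and $f''=f'(1-f')\le1/4$. Thus $f(\lambda)\le p\lambda+\lambda^2/8$. For $\lambda>0$, successive conditioning gives $\mathbb E\,e^{\lambda\sum_k Z_k}\le e^{wf(\lambda)}$. By Markov's inequality the probability is at most $e^{w(\lambda^2/8-\lambda s)}$. Take $\lambda=4s$. $\square$

We now prove (2). Fix $S$ and its columns. This fixes $Y$, which has at most $dw$ ones.

*Defective items.* Such an item is missed only if more than $(1-\tau)w$ of its $w$ tests are flipped. By Lemma 1 with $p=q$, this has probability at most $e^{-2w(1-q-\tau)^2}$.

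*Non-defective items.* Generate the column of such an item by drawing tests $I_1,\dots,I_w$ uniformly without replacement, independently of $v$. Its score is $\sum_kZ_k$, where $Z_k=\hat Y_{I_k}$. Condition on the history $H$ consisting of $I_1,\dots,I_{k-1}$ and their noise bits, which determines $Z_1,\dots,Z_{k-1}$. Then $I_k$ is uniform among more than $t-w$ unused tests, so

$$\Pr(Y_{I_k}=1\mid H)\le\frac{dw}{t-w}=\beta.$$

Because $I_k$ is a new test, its noise bit is still Bernoulli$(q)$ given $H$ and $I_k$. Therefore

$$\Pr(Z_k=1\mid H)=q+(1-2q)\Pr(Y_{I_k}=1\mid H)\le a.$$

By Lemma 1 with $p=a$, the item is accepted with probability at most $e^{-2w(\tau-a)^2}$. A union bound over the items proves (2).

*Substituting the parameters.* We have $\rho<1/(2ed)<1/(d+1)$. The hypothesis $2e(d\rho)^\gamma<1$ gives $\gamma\log(1/(d\rho))>1$. Since $0<\log x\le x-1$ for $x>1$,

$$\gamma>\frac1{\log(1/(d\rho))}\ge\frac{d\rho}{1-d\rho}\ge\beta.$$

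For $\tau=1-q(1+\delta)$ we thus have $1-q-\tau=q\delta>0$ and

$$\tau-a\ge\tau-q-(1-2q)\gamma=\Delta=(1-2q)(1-\gamma)-q\delta>0.$$

Now (2) and (1), with $w=\rho t$, give

$$P_e\le d\,e^{-2wq^2\delta^2}+(n-d)\,e^{-2w\Delta^2}<\frac\varepsilon2+\frac\varepsilon4<\varepsilon.\qquad\blacksquare$$

## APPENDIX D
## THE PROOF OF THEOREM 4

We have $\beta<1$ and $1-q-a=(1-2q)(1-\beta)$, so (3) is equivalent to

$$\sqrt{2w}\,(1-q-a)\ge\sqrt A+\sqrt B.$$

The chosen threshold has $1-q-\tau=\sqrt{A/(2w)}$, and hence $\tau-a\ge\sqrt{B/(2w)}>0$. Each term of (2) is therefore at most $\varepsilon/2$.

Under the hypotheses of Theorem 3, condition (1) gives $\sqrt{2w}\,q\delta>\sqrt A$ and $\sqrt{2w}\,\Delta>\sqrt B$. Adding these and using $q\delta+\Delta=(1-2q)(1-\gamma)\le1-q-a$ yields (3). $\blacksquare$
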